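# Size limit for complete synchrony of uncoupled phase oscillators receiving common random impulses and weak independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random impulses can synchronize uncoupled oscillators, and the effect of weak independent noise on this state is usually described through pairs. We determine how large a population can be synchronized as a whole. We consider random phase maps that are smooth and of degree one, with no flat critical points, no shorter period, and a negative Lyapunov exponent. Each oscillator receives independent Gaussian noise of variance $\epsilon^2$ per impulse, and the impulses may be Poisson of any rate. We prove that, as $\epsilon\to0$, the stationary probability that all $N$ oscillators are synchronized is $\exp[-K\epsilon^\gamma(\ln N)^{1+\gamma/2}]+o(1)$, uniformly in $N$. Here $\gamma\in(0,1]$ is the positive zero of the moment Lyapunov exponent. The critical size thus has $\ln N$ of order $\epsilon^{-2\gamma/(\gamma+2)}$, which is $\epsilon^{-2/3}$ for monotone phase maps. The result follows from a limit theorem in which the logarithm of the unsynchronized fraction becomes a sawtooth process driven by Poisson bursts.

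## I. Introduction

Uncoupled limit-cycle oscillators that receive the same fluctuating input can fall into step [1–3]. For impulsive input, the stability of this state is decided by a Lyapunov exponent $\Lambda$ computed from the phase response curve (PRC) [3]. Independent noise disturbs the state even when $\Lambda<0$, because the common input occasionally amplifies small phase differences by a large factor.

Arai and Nakao [4] described this effect by an averaged Frobenius–Perron equation for the phase difference of two oscillators, following a similar treatment of Gaussian input [5]. They found the power laws typical of random multiplicative processes [6,7]. Teramae and Kuramoto [8] used such power laws to explain the anomalous moments of the mean radius of a synchronized cloud. Without independent noise, there are rigorous theories of the two-point motion for stochastic flows [9] and for circle endomorphisms without critical points [10], and of synchronization for circle homeomorphisms [11] and Blaschke products [12].

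These results do not tell us how many noisy oscillators a common input can hold together. The pair distribution is an average over inputs, and its tail comes from the rare moments at which the whole cluster breaks up. A large population is sensitive to a different quantity, namely the very small fraction of *stragglers* that lie outside the cluster at a typical moment.

In this paper, we find the limit law of that fraction for the random phase map of Ref. [4], with a fixed noise variance $\epsilon^2$ per impulse and without averaging over the mean phase. Under the conditions of Sec. II A, which include $\Lambda<0$, we prove that

$$
\Pr(\text{all $N$ oscillators are synchronized})=\exp\!\big[-K\epsilon^{\gamma}(\ln N)^{1+\gamma/2}\big]+o(1). \tag{1}
$$

The phase maps may be noninvertible.

The exponent has a simple heuristic explanation. The strongest burst of amplification among the last $t$ impulses has size about $t^{1/\gamma}$. It pushes a fraction of about $\exp(-\epsilon^{-2}t^{-2/\gamma})$ of the Gaussian cluster onto a repelling set, where a fraction $e^{-\kappa t}$ of these oscillators still remains. The two costs balance at $t\sim\epsilon^{-2\gamma/(\gamma+2)}$. The stragglers therefore come from one old burst that hardly disturbed a typical pair.

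We use several known ideas: the small-power argument for contraction [13], splitting of Markov chains [14], the Kesten–Goldie theory of power tails [15,16], escape rates from repellers [17], and the action of small Gaussian noise [18]. Poisson limits for the extremes of linear random recursions are also known [19]. The main work here is to find the sharp cost of escape in the nonlinear system with frozen impulses, and to show that the subsequent decay rate is stable under noise despite the critical points.

## II. Theory

### A. Random phase map

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|$ be the distance from $x$ to $0$ in $\mathbb T$. The phase of oscillator $i$ just before the $n$-th impulse obeys

$$
\phi_i^{(n+1)}=\phi_i^{(n)}+G(\phi_i^{(n)},\mathbf c_n)+\omega\tau_n+\epsilon\eta_i^{(n)},\qquad i=1,\dots,N. \tag{2}
$$

The marks $\mathbf c_n$, the intervals $\tau_n$ and the standard Gaussian variables $\eta_i^{(n)}$ form independent i.i.d. families. As in the explicit calculation of Ref. [4], the noise variance does not depend on $\tau_n$. We assume the following.

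**(H1)** The variable $\omega\tau_n \bmod 1$ has a density $W$ of bounded variation with $\inf W>0$.

**(H2)** The PRCs $G(\cdot,\mathbf c)$ are real-valued, $1$-periodic and $C^2$, with $G'$ and $G''$ bounded uniformly in $\mathbf c$. For each $\xi\notin\mathbb Z$, we have $G(\cdot+\xi,\mathbf c)\not\equiv G(\cdot,\mathbf c)$ with positive probability.

**(H3)** There are $C,\beta>0$ such that, for all $\mathbf c$ and $t\in(0,1)$, the set $\{|1+G'(\cdot,\mathbf c)|\le t\}$ is covered by at most $C$ arcs of length $Ct^\beta$.

Poisson impulses of any rate satisfy (H1). Condition (H3) holds if $\inf(1+G')>0$, and also for finitely many analytic PRCs.

Let $\theta_n$, $n\in\mathbb Z$, be the stationary phase of a reference oscillator with $\epsilon=0$. The relative phase $\xi_n=\phi^{(n)}-\theta_n$ of any oscillator satisfies

$$
\xi_{n+1}=g_n(\xi_n)+\epsilon\eta_n,\qquad g_n(x)=x+G(\theta_n+x,\mathbf c_n)-G(\theta_n,\mathbf c_n). \tag{3}
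$$

We regard $g_n$ as a map of both $\mathbb R$ and $\mathbb T$. Lengths of images of intervals are measured in $\mathbb R$. Write $g_{i,j}=g_{j-1}\circ\dots\circ g_i$ and $A_n=g_n'(0)$, and let $L\ge2$ bound $|g_n'|$ and $|g_n''|$. The last assumption is

**(H4)** $\Lambda=\mathbb E\ln|A_0|<0$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the impulses, and "w.h.p." means with $\mathbb P$-probability tending to one. With the impulses frozen, $\mathsf P_x$ is the law of Eq. (3) started at $x$, and $p_{i,j}(x,y)$ is its transition density on $\mathbb T$. Positive constants $c,C$ may change from line to line.

For each $\epsilon>0$ the one-step density is bounded below. Starting Eq. (3) in the remote past therefore gives a unique probability measure $\mu_n$ at time $n$. In the stationary state, the $N$ relative phases are conditionally independent samples from $\mu_n$.

Let $\mathcal F_n$ be generated by $(\theta_j,\mathbf c_j)_{j<n}$, and put $\psi_n=\theta_{n-1}+G(\theta_{n-1},\mathbf c_{n-1})$. Given $\mathcal F_n$, the phase $\theta_n$ has density $W(\cdot-\psi_n)$. By (H1), the conditional and unconditional laws of $(\theta_j,\mathbf c_j)_{j\ge n}$ agree up to a density between $1/C$ and $C$. We call this property *domination*. It allows us to apply probability bounds conditionally on the past, also at stopping times.

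### B. Limit law for the population

For $q>0$, consider the operator $f\mapsto\mathbb E[|A_0|^qf(\psi_1)\mid\psi_0=\cdot\,]$. It maps positive functions to continuous functions whose ratio of maximum to minimum is at most $\sup W/\inf W$. By Birkhoff's contraction theorem [20], it has a positive continuous eigenfunction $\chi_q$ with eigenvalue $\mathcal M(q)>0$. Changing $x$ amounts to shifting $\psi_0$, so

$$
C_q^{-1}\mathcal M(q)^n\le \mathbb E\big[|g_{0,n}'(x)|^q\mid\mathcal F_0\big]\le C_q\mathcal M(q)^n\qquad\text{for all }x. \tag{4}
$$

The moment Lyapunov exponent $\ln\mathcal M$ is therefore convex.

By (H4) and uniform ergodicity of $\theta_n$, there is an $n$ with $\mathbb E[\ln|g_{0,n}'(0)|\mid\mathcal F_0]\le-1$. Hence $\mathcal M(q)<1$ for small $q$. On the other hand, $\int_0^1g_{0,n}'=1$ gives $\mathcal M(1)\ge1$. There is thus a unique

$$
\gamma\in(0,1]\quad\text{with}\quad\mathcal M(\gamma)=1,
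$$

and $\mathcal M<1$ on $(0,\gamma)$, $\mathcal M>1$ on $(\gamma,\infty)$. If the phase maps are monotone, that is, $1+G'\ge0$, then $\gamma=1$.

We say that an interval *collapses* if the lengths of its successive images tend to $0$, and that it *spreads* if their lower limit is at least $1$. The *repelling set* $J_n\subset\mathbb T$ consists of the points with no neighborhood that collapses from time $n$ on. Put $R_n=\operatorname{dist}(0,J_n)$ and

$$
\Sigma_{i,j}=\sup_{y\in\mathbb T}\ \sum_{x\in J_i,\ g_{i,j}x=y}|g_{i,j}'(x)|^{-1}. \tag{5}
$$

Lemmas 2 and 3 below show that the limits

$$
\chi(\psi)=\lim_{w\to0}w^{-\gamma}\,\mathbb P(R_0\le w\mid\psi_0=\psi),\qquad
\kappa=-\lim_{n\to\infty}\frac1n\ln\Sigma_{0,n} \tag{6}
$$

exist and are positive and finite. With $V_n=1+A_{n-1}^2+A_{n-1}^2A_{n-2}^2+\cdots$, define

$$
\Gamma=2^{\gamma/2}\,\mathbb E\Big[\chi(\psi_0)\big(V_0^{\gamma/2}-(V_0-1)^{\gamma/2}\big)\Big],\qquad
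K=\frac{\Gamma}{\kappa(1+\gamma/2)}. \tag{7}
$$

These constants are positive and finite, and they depend only on the system without independent noise.

**Theorem 1.** *Assume (H1)–(H4) and fix $\delta\in(0,1/3)$. Call the population synchronized if $\|\phi_i-\phi_j\|\le\delta$ for all $i,j$. In the stationary state of Eq. (2), formula (1) holds as $\epsilon\to0$, uniformly in $N\ge2$. Moreover, with probability tending to one uniformly in $N$, either the population is synchronized or every arc of length $\delta$ contains an oscillator.*

To describe the evolution in time, let $\Pi$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\Gamma\,ds\,d(a^{\gamma/2})$, and set

$$
Y(t)=\min\{a+\kappa(t-s):(s,a)\in\Pi,\ s\le t\}. \tag{8}
$$

This process rises with slope $\kappa$ and jumps down at sufficiently strong bursts.

**Theorem 2.** *Assume (H1)–(H4), and put $T=\epsilon^{-2\gamma/(\gamma+2)}$. Let $t_1,\dots,t_d$ be real numbers, not necessarily distinct. Let $I_1,\dots,I_d$ be closed arcs of positive length not containing $0$. As $\epsilon\to0$,*

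$$
\Big(-\frac1T\ln\mu_{\lfloor t_lT\rfloor}(I_l)\Big)_{l\le d}\ \longrightarrow\ \big(Y(t_l)\big)_{l\le d}\quad\text{in distribution}.
$$

*Each $Y(t)$ has the Weibull law $\Pr(Y(t)>y)=\exp(-Ky^{1+\gamma/2})$.*

Sections II C–E treat the system without independent noise. Sections II F and II G estimate the survival and the production of stragglers, and Sec. II H combines the two.

### C. Fate of an interval

For a constant $c_1>0$, call an interval $I$ *$l$-decided* if one of the following holds:

- $\sup_{x\in I}\|g_{0,n}x\|\le e^{-c_1n}$ for all $n\ge l$;
- $|g_{0,n}I|\ge1-e^{-c_1n}$ for all $n\ge l$.

It collapses in the first case and spreads in the second. We use the same term for other starting times.

**Lemma 1.** *There is $c_1>0$ such that, for every compact interval $I$, possibly a point:*

*(a) $I$ is $l$-decided with probability at least $1-Ce^{-c_1l}$;*

*(b) $\mathbb P(I\text{ spreads})\le C_q|I|^q$ for each $q\in(0,\gamma)$;*

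*(c) $\mathbb P([0,w]\text{ spreads})\ge cw^\gamma$ for $0<w\le1$.*

*Proof.* Put $\ell_n=|g_{0,n}I|$. Let $d_n$ denote either $\min\{\ell_n,(1-\ell_n)_+\}$ or $\|g_{0,n}x\|$ with $x\in I$. In both cases

$$
d_{n+1}\le Ld_n,\qquad d_{n+j}\le\big(|g_{n,n+j}'(z_n)|+L_jd_n\big)d_n, \tag{9}
$$

where $z_n$ is $\mathcal F_n$-measurable and $L_j$ is a constant. This is Taylor's formula. For $1/2<\ell_n<1$ it is applied to the gap between $g_{0,n}I$ and its translate by $1$, and for $\ell_n\ge1$ both sides vanish. In the same way, $\ell_n$ and $(1-\ell_n)_+$ each grow by at most a factor $L$ per step.

Fix $q<\gamma$. By Eq. (4) we can choose $j$, and then $\delta_0$, so that

$$
\mathbb E\big[(|g'_{n,n+j}(z_n)|+L_j\delta_0)^q\mid\mathcal F_n\big]\le\tfrac12 .
$$

Observed every $j$ steps, $d_n^q$ is a supermartingale until $d_n>\delta_0$. The maximal inequality gives

$$
\mathbb P\Big(\sup_{i\ge n}d_i>t\Bigm|\mathcal F_n\Big)\le C_q(d_n/t)^q . \tag{10}
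$$

A short interval that spreads has $d_i\ge1/(2L)$ at some time, which proves (b).

Next, if two orbits differ by $\xi\notin\mathbb Z$, their difference changes in one step by $G(\theta+\xi,\mathbf c)-G(\theta,\mathbf c)$, where $\theta$ has conditional density at least $\inf W$. This function of $\theta$ is continuous, has mean zero, and is nonzero with positive probability by (H2). Given $\delta_1>0$, there is therefore $\rho>0$ such that the increment lies in $(\rho,\delta_1)$ with probability at least $\rho$. By lower semicontinuity and compactness, one $\rho$ serves for all $\xi\in[\delta_1,1-\delta_1]$. The difference thus enters $(1-\delta_1,1)$ within a bounded number of steps, with probability bounded below.

Apply this to the pair $0,x$, or to the endpoints of the current image of $I$, and use Eq. (10) with small $\delta_1$. It follows that $d_n\to0$ in probability, uniformly in the initial state and the past. It also follows that an interval of length at least $\delta_2$ has probability at least $c(\delta_2)>0$ of not collapsing.

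Now put $u_i=\ln(|g'_{ij,ij+j}(z_{ij})|+L_j\delta_0)$ if $d_{ij}\le\delta_0$, and $u_i=j\ln L$ otherwise. These variables are bounded, and $d_{(i+1)j}\le e^{u_i}d_{ij}$. In the first case, the conditional mean of $u_i$ is at most $-q^{-1}\ln2$. Hence, for some $n_1$, the sum $\sum_{i<n_1}u_i$ has conditional mean at most $-1$ from every initial state. Expanding the exponential gives

$$
\mathbb E\Big[\exp\Big(p\sum_{i<n_1}u_i\Big)\Bigm|\mathcal F_0\Big]\le1-p/2
$$

for a small $p>0$. By iteration, $\mathbb Ed_n^p\le Ce^{-cn}$.

By Markov's inequality, for small $c_1$, both versions of $d_n$ are at most $e^{-c_1n}/2$ for all $n\ge l$, except with probability $Ce^{-c_1l}$. For large $l$, the length $\ell_n$ cannot then switch between the neighborhoods of $0$ and of $[1,\infty)$. This proves (a).

For (c), let $x_n=|g_{0,n}w|$, so that $x_{n+1}\ge(|A_n|-Lx_n)_+x_n$. Consider

$$
\chi_\gamma(\psi_n)x_n^\gamma+\chi_{3\gamma/2}(\psi_n)x_n^{3\gamma/2}.
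$$

The first term has conditional drift at least $-Cx_n^{2\gamma}$. The second has drift at least $cx_n^{3\gamma/2}$ for small $x_n$, since $\mathcal M(3\gamma/2)>1$. The sum is thus a bounded submartingale when stopped at the first time that $x_n$ exceeds a small constant $\delta_2$. If this never happens, it tends to zero by (a). So $x_n$ exceeds $\delta_2$ with probability at least $cw^\gamma$, and the interval then spreads with probability at least $c(\delta_2)$. ∎

We will use the following properties of the closed set $J_n$, all immediate from its definition. A compact interval disjoint from $J_n$ collapses, so $J_n\ne\emptyset$. An interval with a point of $J_n$ in its interior does not collapse. We have $g_nJ_n\subset J_{n+1}$. Conversely, if $g_nx\in J_{n+1}$ and $g_n'(x)\ne0$, then $x\in J_n$.

### D. Distance to the repelling set

We use Goldie's implicit renewal theorem [16, Theorem 2.3 and Lemma 9.4] in this form. Let $M\ge0$ satisfy $\mathbb EM^\gamma=1$ and $\mathbb EM^\gamma\ln^+M<\infty$, with $\ln M$ nonarithmetic on $\{M>0\}$. Let $Q\ge0$ be independent of $M$, and let $Q'$ have the law of $Q$. If $\mathbb E|Q'^\gamma-(MQ)^\gamma|<\infty$, then $x^\gamma\mathbb P(Q>x)$ has a finite limit as $x\to\infty$.

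**Lemma 2.** *The first limit in Eq. (6) exists uniformly in $\psi$, and $\chi$ is a positive multiple of $\chi_\gamma$.*

*Proof.* Put $Q_n=1/R_n$. By Lemma 1(b), $\mathbb EQ_n^{\gamma/2}<\infty$. We first show that

$$
\big|Q_0-|A_0|Q_1\big|\le2\sqrt{LQ_1}. \tag{11}
$$

Write $a=|A_0|$. From $g_0J_0\subset J_1$ we get $R_1\le aR_0+LR_0^2$, and hence $Q_0\le aQ_1+\sqrt{LQ_1}$.

For the other direction, $a^2<4LR_1$ implies $aQ_1<2\sqrt{LQ_1}$. Suppose instead that $a^2\ge4LR_1$. Since $|g_0'|\ge a/2$ on $|x|\le a/(2L)$, the point of $J_1$ nearest to $0$ has a preimage $x\in J_0$ with $|x|\le2R_1/a$. Dividing $a|x|\le R_1+Lx^2$ by $|x|R_1$ gives $aQ_1\le Q_0+2L/a\le Q_0+\sqrt{LQ_1}$. This proves Eq. (11).

Generate each $\theta_j$ by tossing an independent coin. With probability $\inf W$ it is drawn uniformly, and otherwise it is drawn from the remaining part of its density. Let $\sigma$ be the first $j\ge1$ with a uniform draw. Put $D_j=|A_0\cdots A_{j-1}|$ and $M=D_\sigma$.

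Let $\mathbb P_u$ be the law with $\theta_0$ uniform, and let $\mathbb P_\psi\le C\mathbb P_u$ be the law given $\psi_0=\psi$. Under either law, $Q_\sigma$ is independent of $M$ and has the $\mathbb P_u$-law of $Q_0$.

Set $m_j=\mathbb E[D_j^\gamma\chi_\gamma(\psi_j);\sigma\ge j]$ under either law, and $\bar\chi=\mathbb E_u[|A_0|^\gamma\chi_\gamma(\psi_1)]$. The eigenvalue equation gives, for $j\ge1$,

$$
m_j-m_{j+1}=\bar\chi\,\mathbb E[M^\gamma;\sigma=j]\ge cm_j .
$$

So $m_j$ decays geometrically. Summation yields $\mathbb E_uM^\gamma=1$ and $\mathbb E_\psi M^\gamma=\chi_\gamma(\psi)/\bar\chi$. Since $M\le L^\sigma$, we also have $\mathbb E_uM^\gamma\ln^+M<\infty$. The support of $M$ contains an interval, as the event $\sigma=1$ shows.

Let $\Delta=|Q_0-MQ_\sigma|$. Iterating Eq. (11) and using $\gamma\le1$ and domination, we get

$$
\mathbb E_u\Delta^\gamma\le C\sum_{j\ge0}\mathbb E_u\big[D_j^\gamma Q_{j+1}^{\gamma/2};\sigma>j\big]\le C\Big(1+\sum_{j\ge1}m_j\Big)<\infty .
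$$

Goldie's theorem shows that $f(x)=x^\gamma\mathbb P_u(Q_0>x)$ is bounded and has a limit $C_0$. By Lemma 1(c), $C_0>0$.

Finally, $x^\gamma\mathbb P_\psi(MQ_\sigma>x)=\mathbb E_\psi[M^\gamma f(x/M)]$ tends to $C_0\chi_\gamma(\psi)/\bar\chi$. For every $t>0$, we also have $\mathbb P_\psi(\Delta>tx)=o(x^{-\gamma})$. Both statements are uniform in $\psi$ because $\mathbb P_\psi\le C\mathbb P_u$, and together they prove the lemma. ∎

### E. Escape rate from the repelling set

By *cells of size $h$* we mean the closed arcs obtained by dividing $\mathbb T$ into $\lceil1/h\rceil$ equal parts. For a large integer $k$, put $s=\exp(-\ln^4k)$. A *perturbation* $\tilde g$ of $g_{0,k}$ is obtained by adding to each $g_j$ a constant of modulus at most $L^{-2k}$.

**Lemma 3.** *The second limit in Eq. (6) exists almost surely and is a constant $\kappa\in(0,\infty)$. Moreover:*

*(a) W.h.p. as $k\to\infty$, for every perturbation $\tilde g$ and every $y$ within $s/2$ of $J_k$,*

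$$
\sum_{x\in\mathbb T,\ \tilde gx=y}|\tilde g'(x)|^{-1}\le4\Sigma_{0,k}.
$$

*(b) Fix $\delta,\vartheta>0$. W.h.p. as $n\to\infty$, every arc $I$ of length $\delta$ satisfies $\operatorname{Leb}(g_{0,n}^{-1}I)\ge e^{-(\kappa+\vartheta)n}$.*

*Proof.* By (H3), the image under $g_0$ of $\{|g_0'|\le t\}$ is covered by a bounded number of arcs of length $Ct^\beta$, determined by $\mathcal F_1$. If this set meets $J_0$, one of the arcs meets $J_1$. Lemma 1(b) gives

$$
\mathbb P\Big(\min_{J_0}|g_0'|\le t\Big)\le Ct^{\beta\gamma/2}. \tag{12}
$$

Distinct points with the same image and with $|g_0'|\ge t$ are at least $t/L^2$ apart. Thus $\Sigma_{0,1}\le L^2/\min_{J_0}|g_0'|^2$, and $\ln^+\Sigma_{0,1}$ is integrable. Also $L^{-n}\le\Sigma_{0,n}\le\Sigma_{0,j}\Sigma_{j,n}$. The subadditive ergodic theorem [21] gives a finite constant $\kappa$. Its positivity is shown at the end of the proof.

*Distortion.* We claim that w.h.p. the following holds for every $x$ with $\operatorname{dist}(g_{0,k}x,J_k)\le s$. The number $D=|g_{0,k}'(x)|$ is positive, and every perturbation, including $g_{0,k}$ itself, satisfies

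$$
D/2\le|\tilde g'|\le2D\quad\text{on}\quad U_x=[x-4s/D,\ x+4s/D]. \tag{13}
$$

Let $h_0=k^{-C}$ with $C$ large, $h=h_0/k^2$, and $l=\lceil\ln^2k\rceil$. By Eq. (12) and Lemma 1, the following hold w.h.p.:

- $|g_n'|\ge2h_0$ on $J_n$ for $0\le n\le k$;
- all cells of size $h$ are $l$-decided from each of these times;
- $R_{k+l}>e^{-c_1l}+L^ls$.

Write $x_n=g_{0,n}x$. Since $x_{k+l}$ is within $L^ls$ of $J_{k+l}$, we have $\|x_{k+l}\|>e^{-c_1l}$. For each $n\le k$, the cell of $x_n$ must therefore spread. It meets $J_n$, and so $|g_n'(x_n)|\ge h_0$.

Moving $x_n$ by at most $2h$ changes this derivative by a factor $1+O(k^{-2})$. Any product of at most $k$ such derivatives then changes by a factor in $[1/2,2]$.

For each $n\le k-l$ there is $1\le j\le l$ with $|g'_{n,n+j}(x_n)|\ge1$. Otherwise, induction and the last observation would bound the lengths of the first $l$ images of the cell of $x_n$ by $2h$, although this cell is $l$-decided and spreads. Joining such stretches leaves fewer than $l$ steps, so $|g'_{n,k}(x_n)|\ge h_0^l$ for all $n\le k$. Equivalently, $|g_{0,n}'(x)|\le Dh_0^{-l}$.

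By another induction, $g_{0,n}U_x$ stays within $8sh_0^{-l}\le h$ of $x_n$. Perturbed orbits deviate by at most a further $L^{-k}\le h$. This proves Eq. (13). In particular, each $\tilde g$ is injective on $U_x$ as a map into $\mathbb T$.

*Part (a).* Let $y'\in J_k$ be nearest to $y$. If $\tilde gx=y$, then $g_{0,k}x$ is within $s/2+L^{-k}\le s$ of $y'$. By Eq. (13), there is $x'$ within $2s/D$ of $x$ such that $g_{0,k}x'=y'$ and $0<|g_{0,k}'(x')|\le4|\tilde g'(x)|$. This point belongs to $J_0$. If two points $x$ give the same $x'$, both lie in the longer of their two intervals $U_x$, so they coincide. Summation proves (a).

*Part (b).* Take $k=n-\lceil\sqrt n\rceil$, and choose $y\in J_k$ for which the sum in Eq. (5) is at least $\Sigma_{0,k}/2$. By Eq. (13), each term gives an inverse branch on $[y-s,y+s]$, and these branches have disjoint ranges by the preceding argument. The image of Lebesgue measure under $g_{0,k}$ is therefore at least $(\Sigma_{0,k}/4)\operatorname{Leb}$ on this interval.

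W.h.p. all cells of size $s$ are $(n-k)$-decided from time $k$. One of the cells containing $y$ spreads, so its image at time $n$ covers at least half of $I$. Since $g_{k,n}$ is $L^{n-k}$-Lipschitz,

$$
\operatorname{Leb}(g_{0,n}^{-1}I)\ge\tfrac18\,\delta\,L^{-(n-k)}\,\Sigma_{0,k}.
$$

This proves (b). For an arc away from $0$, Lemma 1(a) applied to points gives $\mathbb E\operatorname{Leb}(g_{0,n}^{-1}I)\le Ce^{-c_1n}$. Hence $\kappa\ge c_1>0$. ∎

### F. Survival of stragglers under noise

From now on $\epsilon\to0$, and we use the scales

$$
r=\epsilon\sqrt T=T^{-1/\gamma},\qquad B=\lfloor T^{3/4}\rfloor,\qquad m=\lceil\ln^2\epsilon\rceil,\qquad k=\Big\lfloor\frac{\ln(1/r)}{2\ln L}\Big\rfloor . \tag{14}
$$

Thus $r\le L^{-2k}$ and $k\ll m\ll B\ll T$.

For $q<\gamma$ there is $\lambda_q>0$ such that

$$
P_{i,j}=\prod_{i\le l<j}(|A_l|+\lambda_q)\quad\text{satisfies}\quad\mathbb E[P_{i,j}^q\mid\mathcal F_i]\le Ce^{-c(j-i)}. \tag{15}
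$$

Indeed, $(|A|+\lambda_q)^q\le|A|^q+\lambda_q^q$, so the corresponding operator maps $\chi_q$ below $(\mathcal M(q)+C\lambda_q^q)\chi_q$. We take $q=0.9\gamma$ unless stated otherwise.

**Lemma 4.** *There is $c_2>0$ with the following property. Fix $C_1$, and let $m\le n\le2B$. For small $\epsilon$, with probability at least $1-T^{-c_2}$, every sequence with*

$$
\|x_{j+1}-g_jx_j\|\le C_1r\quad(0\le j<n),\qquad\|g_{0,k}x_0\|\le e^{-c_1k}
$$

*satisfies $\|x_n\|\le\sqrt r$.*

*Proof.* We have $\|x_k\|\le w_0:=e^{-c_1k}+C_1\sqrt r$. For $j\ge k$,

$$
\|x_j\|\le X_j:=w_0P_{k,j}+C_1r\sum_{k<i\le j}P_{i,j},
$$

as long as the earlier $X_i$ are at most $\lambda_q/L$. By Eq. (15), $\mathbb EX_j^q\le C(w_0^qe^{-c(j-k)}+r^q)$. The probability that some $X_j$ with $j\le n$ exceeds $\lambda_q/L$, or that $X_n>\sqrt r$, is therefore at most

$$
C\big(w_0^q+Br^q+r^{-q/2}e^{-c(m-k)}+r^{q/2}\big).
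$$

Each term is bounded by a negative power of $T$. In particular, $Br^q\le T^{-0.15}$. ∎

**Lemma 5.** *Fix $\vartheta\in(0,\kappa)$, a constant $C_1$, and an arc $I$ of positive length. Each of the following holds with probability tending to one, uniformly in the stated range of $n$.*

*(a) For $B\le n\le2B$, $\ \sup_x\mathsf P_x(\|\xi_n\|>\sqrt r)\le e^{-(\kappa-\vartheta)n}$.*

*(b) For $B\le n\le C_1T$, $\ \int_{\mathbb T}\mathsf P_x(\xi_n\in I)\,dx\ge e^{-(\kappa+\vartheta)n}$.*

*Proof.* (a) We discard the noise sequences in which some $|\epsilon\eta_j|$ exceeds $r$. Their probability is at most $4Be^{-T/2}\ll e^{-\kappa n}$.

Divide $[0,n-m]$ into stretches of length $k$ and a remainder. Call a stretch $[t-k,t]$ good if:

- the conclusion of Lemma 3(a) holds on it, and $4\Sigma_{t-k,t}\le e^{-(\kappa-\vartheta/2)k}$;
- all cells of size $s/2$ are $k$-decided from time $t$;
- the conclusion of Lemma 4, with constant $1$, holds on $[t,n]$.

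Each stretch is good w.h.p., so the fraction of bad stretches tends to zero in probability. We count the first stretch as bad.

A path with $\|\xi_n\|>\sqrt r$ must be within $s/2$ of $J_t$ at the end of every good stretch. Otherwise its cell collapses and Lemma 4 applies. Consider the density of the paths that have met these constraints so far.

On a good stretch, condition on its noise values. The resulting map is a perturbation in the sense of Lemma 3. By the change of variables formula, the supremum of the density is multiplied by at most $e^{-(\kappa-\vartheta/2)k}$.

After a bad stretch, the last Gaussian step bounds the density by $\epsilon^{-1}$ times the total mass. Such a stretch therefore costs at most a factor $\epsilon^{-1}\le e^{Ck}$. Multiplying the factors proves (a).

(b) Let $z_j$ solve Eq. (3) with $z_0=0$, and put $\hat g_j(x)=g_j(z_j+x)-g_j(z_j)$. For the same noise and any initial point, $\xi_n=z_n+\hat g_{0,n}(\xi_0)$.

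The maps $\hat g_j$ are those of Eq. (3) with the rotations $\omega\tau_j$ replaced by $\omega\tau_j+\epsilon\eta_j$. Since $W$ has bounded variation, this changes the law of each rotation by $O(\epsilon)$ in total variation. Under the joint law of impulses and noise, the law of $(\hat g_j)_{j<n}$ is thus within $O(n\epsilon)$ of that of $(g_j)_{j<n}$. This error tends to zero because $T\le\epsilon^{-2/3}$.

Lemma 3(b) covers all arcs of a given length at once. Hence $\operatorname{Leb}\hat g_{0,n}^{-1}(I-z_n)\ge2e^{-(\kappa+\vartheta)n}$ with joint probability tending to one. By Markov's inequality, w.h.p. this holds for a set of noise sequences of probability at least $1/2$. ∎

We also need a lower bound along a prescribed path. If $x_{j+1}=g_jx_j+\epsilon\zeta_j$ for $0\le j<n$ and $\epsilon\le1$, then

$$
p_{0,n}(x_0,x_n)\ge\exp\!\Big[-\tfrac12\big(|\zeta|+L\sqrt n\big)^2-n\Big], \tag{16}
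$$

where $|\zeta|$ is the Euclidean norm. To see this, integrate over intermediate points within $\epsilon/2$ of the $x_j$. The $j$-th transition density is then at least $(2\pi\epsilon^2)^{-1/2}\exp[-(|\zeta_j|+L)^2/2]$.

### G. Production of stragglers in bursts

Fix $b\in(0,1/10)$ so small that $2b<c_2$ and $r^{-2b}e^{-c_1k}=o(T^{-2b})$. Put $\lambda=r^{b/2}$ and $u=r^{b-1}$.

Consider a block of times $[0,n]$ with $B\le n\le2B$. Define upper and lower versions of the linearized variance by

$$
V_0^\pm=0,\qquad V_{j+1}^\pm=1+(|A_j|\pm\lambda)_+^2V_j^\pm,
$$

and let $\nu$ be the first $j$ with $V_j^+>u^2$. If $\nu\le n-m$, let $\hat R$ be the least $w$ with $|g_{\nu,\nu+m}[-w,w]|\ge1/2$, and set

$$
a^-=\frac{\hat R^2}{2r^2V_\nu^+},\qquad a^+=\frac{\hat R^2}{2r^2V_\nu^-}. \tag{17}
$$

Otherwise set $a^\pm=\infty$. These variables depend only on the maps in the block. The next lemma shows that they bound the cost of escape, in units of $T$, from both sides, and that they have the same asymptotic law.

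**Lemma 6.** *Fix $H>\vartheta>0$. Uniformly in $y\in[0,H]$, in $n\in[B,2B]$, and in the past,*

*(a) $\ \mathbb P(a^\pm\le y\mid\mathcal F_0)=\dfrac nT\big(\Gamma y^{\gamma/2}+o(1)\big)$.*

*Except on an event of probability $o(T^{-1/4})$, the following also hold.*

*(b) If $\|x\|\le\sqrt r$, then $\mathsf P_x(\|\xi_n\|>\sqrt r)\le e^{-(\min\{a^-,H\}-\vartheta)T}$.*

*(c) If $a^+\le H$, then $p_{0,n}(x,z)\ge e^{-(a^++\vartheta)T}$ for $\|x\|\le\epsilon$ and all $z\in\mathbb T$.*

*Proof.* For every $q<\gamma$ and small $\epsilon$, Eq. (15) gives $\mathbb E[(V_j^+)^{q/2}\mid\mathcal F_0]\le C_q$. Taking $q$ close to $\gamma$, we obtain, uniformly in $j$,

$$
\mathbb P(\nu=j\mid\mathcal F_0)\le T^{-1+2b},\qquad
\mathbb E\big[(V_j^+)^{\gamma/2};\nu>j\mid\mathcal F_0\big]\le r^{-o(1)}. \tag{18}
$$

The second bound holds because its left side is at most $C_qu^{\gamma-q}$ for every $q<\gamma$.

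*Part (a).* Let $S_j=\chi(\psi_j)(V_j^\pm)^{\gamma/2}$ and

$$
h(\psi,v)=\mathbb E_\psi\Big[\chi(\psi_1)\big((1+A_0^2v)^{\gamma/2}-(A_0^2v)^{\gamma/2}\big)\Big].
$$

The function $h$ is bounded, and it is uniformly continuous in $v$, uniformly in $\psi$. Replacing $|A|$ by $(|A|\pm\lambda)_+$ changes $(1+A^2v)^{\gamma/2}$ by at most $\lambda^\gamma v^{\gamma/2}$. Since $\chi$ is an eigenfunction with eigenvalue one,

$$
\mathbb E[S_{j+1}-S_j\mid\mathcal F_j]=h(\psi_j,V_j^\pm)+O\big(\lambda^\gamma(V_j^+)^{\gamma/2}\big).
$$

Sum this up to the stopping time $\min\{\nu,n-m\}$. By Eq. (18), the error terms and the terminal value on $\{\nu>n-m\}$ contribute $o(n)$. Also, $\nu\le n$ has probability $o(1)$.

By dominated convergence and Eq. (15), $V_j^\pm-V_j\to0$ in probability as $j\to\infty$ and $\lambda\to0$. The ergodic theorem and domination now give

$$
\mathbb E[S_\nu;\nu\le n-m\mid\mathcal F_0]=n\big(\mathbb Eh(\psi_0,V_0)+o(1)\big)=n\big(2^{-\gamma/2}\Gamma+o(1)\big).
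$$

On $\{\nu\le n-m\}$, the event $a^\mp\le y$ means $\hat R\le w$, where $w=r(2yV_\nu^\pm)^{1/2}\le Cr^b$. By Lemmas 1(a) and 2, its probability given $\mathcal F_\nu$ is

$$
(1+o(1))\chi(\psi_\nu)w^\gamma+O(e^{-c_1m})=(1+o(1))(2y)^{\gamma/2}S_\nu/T+O(e^{-c_1m}).
$$

Taking expectations proves (a).

*The exceptional event.* We exclude the following four events.

1. $\sqrt r\,\sup_jP_{0,j}>r^{2b}$. By Eq. (15), its probability is $O(r^{(1/2-2b)q})=O(T^{-0.27})$.
2. $\sqrt r\,P_{0,n}+r(2HV_n^+)^{1/2}>\sqrt r$. Its probability is $O(r^{q/2})=O(T^{-0.45})$.
3. $n-m<\nu\le n$. Its probability is at most $mT^{-1+2b}$.
4. $\nu\le n-m$ and, starting from time $\nu$, some cell of size $r^{2b}$ is not $k$-decided, some cell of size $\epsilon$ is not $m$-decided, or the conclusion of Lemma 4 with $C_1=\sqrt{2H}$ fails on $[\nu,n]$.

The last event has probability at most

$$
CT^{-1/4+2b}\big(r^{-2b}e^{-c_1k}+\epsilon^{-1}e^{-c_1m}+T^{-c_2}\big).
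$$

All four probabilities are $o(T^{-1/4})$.

Consider a path $x_{j+1}=g_jx_j+rv_j$ in $\mathbb R$ with $|x_0|\le\sqrt r$ and $|v|^2\le2H$. Write $g_jx_j=\tilde A_jx_j$, where $|\tilde A_j-A_j|\le L|x_j|$. Induction and the Cauchy–Schwarz inequality give

$$
|x_j|\le\sqrt r\,P_{0,j}+r|v|\,(V_j^+)^{1/2}\qquad(j\le\min\{\nu,n\}). \tag{19}
$$

The induction closes because, for $j<\nu$, the right side is $O(r^b)$, and so $|\tilde A_j-A_j|\le\lambda$.

*Part (b).* Put $a=\min\{a^-,H\}$. We may assume $a>\vartheta$. We claim that $|v|^2\le2a-\vartheta$ forces $\|x_n\|\le\sqrt r$. If $\nu>n$, this follows from Eq. (19) and the exclusion of event 2.

If $\nu\le n-m$, then

$$
\hat R-|x_\nu|\ge r(V_\nu^+)^{1/2}\big(\sqrt{2a}-|v|\big)-r^{2b}\ge cr^b-r^{2b}>r^{2b}.
$$

The cell of size $r^{2b}$ containing $x_\nu$ lies strictly inside $[-\hat R,\hat R]$, so its image after $m$ steps is shorter than $1/2$. Being $k$-decided, it collapses. Lemma 4 then proves the claim.

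The actual noise corresponds to $v=\eta/\sqrt T$. For $t\in(0,1)$, the Gaussian moment generating function gives

$$
\mathsf P\big(|\eta|^2>(2a-\vartheta)T\big)\le t^{-n/2}e^{-(1-t)(a-\vartheta/2)T}.
$$

Taking $t=\vartheta/(4H)$ and using $n=o(T)$ proves (b).

*Part (c).* Start from $x_0=0$ and choose

$$
v_i=\Big(\frac{2a^+}{V_\nu^-}\Big)^{1/2}\prod_{i<l<\nu}\operatorname{sgn}(A_l)\,(|A_l|-\lambda)_+\qquad(i<\nu).
$$

Then $|v|^2=2a^+$. Whenever $|A_l|>\lambda$, the number $\tilde A_l$ has the sign of $A_l$ and modulus at least $|A_l|-\lambda$. Hence

$$
x_\nu=r\sum_{i<\nu}v_i\prod_{i<l<\nu}\tilde A_l\ \ge\ r(2a^+V_\nu^-)^{1/2}=\hat R .
$$

Similarly, $-v$ gives $x_\nu\le-\hat R$. By continuity, the sequences $tv$ with $|t|\le1$ reach every point of $[-\hat R,\hat R]$.

The image of this interval after $m$ steps has length at least $1/2$. The images of the collapsing cells of size $\epsilon$ have total length $O(\epsilon^{-1}e^{-c_1m})$. Some cell that meets the interval therefore spreads, and its image at time $n$ has length at least $1-\epsilon$.

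It follows that any $x$ with $\|x\|\le\epsilon$ is joined to any $z$ by such a path, continued without noise, with three corrections of size $O(\epsilon)$ at times $1$, $\nu$ and $n$. Equation (16), with $|\zeta|\le\sqrt{2a^+T}+C$ and $n=o(T)$, proves (c). ∎

### H. Proofs of the theorems

*Proof of Theorem 2.* Write $Z_l=-T^{-1}\ln\mu_{\lfloor t_lT\rfloor}(I_l)$. Fix $y_1,\dots,y_d\ge0$, a number $H>1+\max_ly_l$, and a small $\vartheta>0$.

Divide the times from $\lfloor(\min_lt_l-H/\kappa)T\rfloor$ to $\max_l\lfloor t_lT\rfloor$ into $O(T^{1/4})$ blocks $[n_{i-1},n_i]$ with lengths in $[B,2B]$, so that every $\lfloor t_lT\rfloor$ is an endpoint. Let $a_i^\pm$ be the variables (17) of block $i$. Put $s_i=n_i/T$ and

$$
Y_l^\pm=\min_{i:\ s_i\le t_l}\big[a_i^\pm+\kappa(t_l-s_i)\big].
$$

W.h.p., parts (b) and (c) of Lemma 6 hold in all blocks.

We first bound the mass of the stragglers from above. Let $\pi_i=\mu_{n_i}(\|x\|>\sqrt r)$. Splitting according to the position at time $n_{i-1}$ gives

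$$
\pi_i\le\rho_i\pi_{i-1}+e^{-(\min\{a_i^-,H\}-\vartheta)T},
$$

where $\rho_i\le1$ is the supremum in Lemma 5(a) for block $i$. The blocks in which the bound of that lemma fails have total length $o(T)$ in probability. Iterating from $\pi_0\le1$, we find that w.h.p.

$$
Z_l\ge\min\{H,Y_l^-\}-C\vartheta, \tag{20}
$$

where $C$ does not depend on $\vartheta$.

For the opposite bound, we first note that w.h.p. $\mu_0(\|x\|\le\epsilon)\ge e^{-\vartheta T}$. Indeed, $\mu_{-m}$ is $\mathcal F_{-m}$-measurable. By Lemma 1(a), w.h.p. at least half of its mass is carried by $g_{-m,0}$ to within $\epsilon$ of $0$. Equation (16) then bounds the density of $\mu_0$ below by $e^{-Cm}$ on $\|x\|\le\epsilon$.

Call block $i$ defective if $a_i^+\le H$ and at least one of the following occurs:

- the mass bound just proved fails at time $n_{i-1}$;
- $n_i=\lfloor t_lT\rfloor$ for some $l$;
- the bound of Lemma 5(b) for $I_l$ fails between $n_i$ and some later $\lfloor t_lT\rfloor$.

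The first condition concerns the past of the block, the second applies to at most $d$ blocks, and the third concerns the future of the block. By Lemma 6(a) and domination, the expected number of defective blocks is $o(1)$.

A block with $a_i^+\le H$ that is not defective gives $\mu_{n_i}\ge e^{-(a_i^++2\vartheta)T}\operatorname{Leb}$ by Lemma 6(c). Lemma 5(b) carries this bound forward. Thus w.h.p.

$$
Z_l\le Y_l^++C\vartheta\quad\text{whenever }Y_l^+\le H. \tag{21}
$$

Finally, put $f(s)=\max_{l:\,t_l\ge s}(y_l-\kappa(t_l-s))_+$, with $f=0$ beyond $\max_lt_l$. Successive conditioning and Lemma 6(a) give, for either sign,

$$
\mathbb P(Y_l^\pm>y_l\text{ for all }l)=\prod_i\Big[1-(s_i-s_{i-1})\big(\Gamma f(s_i)^{\gamma/2}+o(1)\big)\Big]\longrightarrow\exp\Big(-\Gamma\int f(s)^{\gamma/2}ds\Big).
$$

The limit equals $\Pr(Y(t_l)>y_l\text{ for all }l)$ and is continuous in the $y_l$. Equations (20) and (21), followed by $\vartheta\to0$, prove the convergence. For $d=1$ the exponent is $\Gamma\int_0^{y/\kappa}(y-\kappa t)^{\gamma/2}dt=Ky^{1+\gamma/2}$. ∎

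*Proof of Theorem 1.* By passing to subsequences, it suffices to treat $\epsilon\to0$ with $T^{-1}\ln N\to y\in[0,\infty]$. Let $I_1=\{\|x\|\ge\delta/2\}$, and let $I_2,\dots,I_d$ be the cells of size $\delta/4$ that do not contain $0$. Every arc of length $\delta$ contains one of these cells.

By Theorem 2 with equal times, the variables $-T^{-1}\ln\mu_0(I_l)$ converge jointly to one and the same variable $Y(0)$, whose law on $(0,\infty)$ is continuous. Given the impulses, $I_l$ is empty with probability $(1-\mu_0(I_l))^N$. These conditional probabilities therefore converge jointly in law to $\mathbf 1_{\{Y(0)>y\}}$.

If $I_1$ is empty, the population is synchronized. If $I_2,\dots,I_d$ are all occupied, so is every arc of length $\delta$, which excludes synchrony because $\delta<1/3$. These two events have limiting probabilities $\exp(-Ky^{1+\gamma/2})$ and $1-\exp(-Ky^{1+\gamma/2})$. Since $T^{-(1+\gamma/2)}=\epsilon^\gamma$, both assertions follow. ∎

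## III. Examples

The averaged description of Ref. [4] corresponds to a uniform rotation, $W\equiv1$. The multipliers $A_n$ are then i.i.d., and $\gamma$ is the positive root of

$$
\mathbb E\int_0^1|1+G'(\phi,\mathbf c)|^\gamma\,d\phi=1 .
$$

Here $\gamma<1$ exactly when the phase map is nonmonotone with positive probability.

For monotone maps with $W\equiv1$, the constants simplify. For $|I|\le1$, the length $|g_{0,n}I|$ is a martingale in $[0,1]$, so $I$ spreads with probability $|I|$. This gives $\chi\equiv2$. Two disjoint arcs cannot both spread, so $J_0$ is a single point. Given $g_0$, it lies in $I$ with probability $|g_0I|$, and hence has conditional density $g_0'$. The ergodic theorem gives $\kappa=\mathbb E\ln g_0'(J_0)$, and therefore

$$
\kappa=\mathbb E[A_0\ln A_0],\qquad K=\frac{4\sqrt2}{3}\,\frac{\mathbb E\big[\sqrt{V_0}-\sqrt{V_0-1}\big]}{\mathbb E[A_0\ln A_0]} .
$$

The probability of complete synchrony is $\exp[-K\epsilon(\ln N)^{3/2}]+o(1)$.

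As a specific case, take $G(\phi)=(a/2\pi)\sin2\pi\phi$ and $W\equiv1$. Then $\Lambda=\ln[(1+\sqrt{1-a^2})/2]$ for $0<a\le1$, and $\Lambda=\ln(a/2)$ for $a\ge1$. The theorems apply for all $0<a<2$. The exponent $2\gamma/(\gamma+2)$ equals $2/3$ for $a\le1$ and is smaller for $a>1$. It tends to zero as $a\to2$, because at $a=2$ Jensen's inequality gives $\mathcal M(q)>1$ for every $q>0$.

The symmetric cluster states of Ref. [4] are also covered. Suppose that the smallest common period of the PRCs is $1/N_c$, and that the other assumptions hold. The variables $N_c\phi_i$ then satisfy Eq. (2) and (H1)–(H4), with PRC $N_cG(\cdot/N_c,\mathbf c)$ and noise amplitude $N_c\epsilon$. Theorem 1 for this system gives the probability that all phase differences are within $\delta/N_c$ of a multiple of $1/N_c$.

## IV. Comparison with the pair description

Arai and Nakao remark that, in the absence of coupling, a pair suffices to understand the population [4]. This is true for averages of pair observables, but complete synchrony of a large population behaves differently.

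The theory of random multiplicative processes [7,8] predicts that a given pair is far apart with probability of order $\epsilon^\gamma$. Treating these events as independent would limit the population to $N\sim\epsilon^{-\gamma}$. Theorem 1 shows that the probability of complete synchrony tends to one whenever $N$ is bounded by a power of $1/\epsilon$. Separations of different pairs are strongly correlated through the bursts.

At the other extreme, one might regard the cluster as a Gaussian cloud of width $\epsilon$ with a fixed basin. This would give the Arrhenius scale $\ln N\sim\epsilon^{-2}$ [18]. The true scale lies between the two:

$$
\ln(1/\epsilon)\ \ll\ \epsilon^{-2\gamma/(\gamma+2)}\ \le\ \epsilon^{-2/3}\ \ll\ \epsilon^{-2}.
$$

At the critical size, the width $\epsilon\sqrt{\ln N}$ of a Gaussian sample still tends to zero. Synchrony is lost through stragglers that appear all around the cycle, which is why Eq. (1) does not involve the tolerance $\delta$.

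## V. Summary

We have determined, in the weak-noise limit, the probability that common random impulses synchronize an entire population of uncoupled phase oscillators. Under (H1)–(H4), the unsynchronized fraction at a typical time is $\exp[-\epsilon^{-2\gamma/(\gamma+2)}Z]$, where $Z$ converges to a Weibull variable. The exponent is fixed by the moment Lyapunov exponent. The constant $K$ also involves the distance to the repelling set and the rate of escape from it.

The results concern the phase map (2) with additive Gaussian noise of fixed variance. We have not justified the phase reduction for exponentially rare events, and we give no rate for the error term in Eq. (1). Resetting curves of degree zero and the critical case $\Lambda=0$ are not covered.

## References

[1] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[2] D. S. Goldobin and A. Pikovsky, Phys. Rev. E **71**, 045201(R) (2005).

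[3] H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, Phys. Rev. E **72**, 026220 (2005); K. Arai and H. Nakao, Phys. Rev. E **77**, 036218 (2008).

[4] K. Arai and H. Nakao, *Averaging approach to phase coherence of uncoupled limit-cycle oscillators receiving common random impulses*, arXiv:0903.2112.

[5] H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).

[6] L. Yu, E. Ott, and Q. Chen, Phys. Rev. Lett. **65**, 2935 (1990).

[7] A. S. Pikovsky, Phys. Lett. A **165**, 33 (1992).

[8] J. Teramae and Y. Kuramoto, *Strong desynchronizing effects of weak noise in globally coupled systems*, arXiv:nlin/0102006.

[9] P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields **80**, 169 (1988).

[10] V. P. H. Goverse, A. J. Homburg, and J. S. W. Lamb, *Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms*, arXiv:2503.08244.

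[11] D. Malicet, *Random walks on* $\mathrm{Homeo}(S^1)$, arXiv:1412.8618.

[12] C. González-Tokman and R. Oldfield, *The transition between synchronization and chaos for random Blaschke products*, arXiv:2607.15488.

[13] É. Le Page, in *Probability Measures on Groups*, Lecture Notes in Mathematics Vol. 928 (Springer, Berlin, 1982), p. 258.

[14] E. Nummelin, Z. Wahrsch. Verw. Gebiete **43**, 309 (1978).

[15] H. Kesten, Acta Math. **131**, 207 (1973).

[16] C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991).

[17] H. Kantz and P. Grassberger, Physica D **17**, 75 (1985).

[18] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984).

[19] L. de Haan, S. I. Resnick, H. Rootzén, and C. G. de Vries, Stochastic Process. Appl. **32**, 213 (1989).

[20] G. Birkhoff, Trans. Amer. Math. Soc. **85**, 219 (1957).

[21] J. F. C. Kingman, Ann. Probab. **1**, 883 (1973).
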